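# Competing with the Best Dataset: Oracle Inequalities for Model Selection in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Oracle inequalities for offline reinforcement learning (RL) compare a learner with an oracle that knows the best of a nested sequence of model classes. Both receive the same dataset. We ask whether a learner that gathers its own data can compete with a stronger oracle, which chooses the data distribution as well as the class. We show that it can. After $n$ episodes, our algorithm, Quilt, matches up to factors of $\log n$ the guarantee of fitted Q-iteration with the best class and $n$ samples per step from the best distribution. Each class is charged only for its own completeness error, complexity and coverage, and the bound does not depend on the number of classes. The result is new even for a single class, where optimistic algorithms that pool their data provably miss the benchmark. Quilt explores with the simplest unrefuted value function and overwrites old data instead of accumulating it. We also give lower bounds and extend the guarantee to cumulative regret.

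## 1 Introduction

Model selection balances approximation error against estimation error. In value-based RL, the approximation error measures how far a class is from being *complete*, that is, closed under the Bellman operator. This error can grow when the class is enlarged. Lee et al. (2022) showed that rate-optimal model selection is nevertheless possible offline. Given nested classes and a dataset with good coverage, their algorithm ModBE competes with the smallest complete class.

The data distribution $\mu$ enters such guarantees twice. It determines the concentrability coefficient $\mathcal C(\mu)$, and it determines the norm in which the completeness error $\mathrm{Approx}_\mu(\mathcal F)$ is measured. A good dataset covers what policies can reach without overweighting rare states where the class fits badly. Choosing $\mu$ is therefore part of the bias-variance problem, and choosing it well appears to require knowledge of the dynamics. We investigate the following question: *can a learner that collects its own data compete with an oracle that picks both the class and the data distribution?*

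Existing online methods face two obstacles. They pay polynomially for the number of classes, which can be exponential in the complexity of the best class. They also collect data in a way that can magnify an average-case approximation error by a factor of $\sqrt{\mathcal C(\mu)}$.

### 1.1 Contributions

**Theoretical Guarantees.** We remove both obstacles.

**Theorem 1** (informal version of Corollary 1). *Given nested classes $\mathcal F_1\subseteq\mathcal F_2\subseteq\cdots$ and $n$ episodes of interaction, Quilt outputs $\hat\pi$ such that, up to horizon and logarithmic factors,*
$$\mathrm{Reg}(\hat\pi)\lesssim\min_k\inf_\mu\sqrt{\mathcal C(\mu)\Big(\mathrm{Approx}_\mu(\mathcal F_k)+\frac{\log|\mathcal F_k|}{n}\Big)}.$$

The learner knows neither the coverage nor the approximation errors, and the sequence of classes may be infinite. Both terms are necessary (Appendix A). A variant of Quilt attains the optimal trade-off between classes for cumulative regret, up to horizon and logarithmic factors (Theorem 3).

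**Technical Highlights.** Quilt replaces optimism by a search for the simplest function that promises a target value. When the target is attainable, this search never leaves the oracle's class. New data *overwrite* old data on the region where they are informative, so no state becomes overweighted. Overwriting makes the surviving samples dependent, and we restore independence by redrawing data on a binary-counter schedule.

### 1.2 Additional Closely Related Work

Xie et al. (2023) showed that the existence of a distribution with bounded concentrability, which they call coverability, makes the optimistic algorithm GOLF (Jin et al., 2021) efficient for one complete class. Amortila et al. (2024a) extended this to one class with small *uniform* error, without magnifying that error. These are the closest results. Our bound recovers their guarantees on the final policy, up to logarithmic factors in the estimation term. It also allows average-case error and an unknown class.

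Other results under coverability use a class of density ratios (Amortila et al., 2024b) or a simulator with resets (Mhammedi et al., 2024). We use neither. Van der Laan et al. (2026) study model selection for policy evaluation from fixed data.

General online model selection methods (Agarwal et al., 2017; Pacchiano et al., 2020; Lee et al., 2021) depend polynomially on the number of classes. Knowing the optimal value is known to help them (Abbasi-Yadkori et al., 2020; Lee et al., 2021), which suggests our search over target values. Marinov and Zimmert (2021) identified the trade-off for cumulative regret in contextual bandits.

We borrow four further ideas. The invariant that the selected class never exceeds the oracle's comes from ModBE. Testing on disagreement regions comes from Amortila et al. (2024a). Our signed test statistic resembles the Scheffé test (Devroye and Lugosi, 2001). The redrawing schedule is the logarithmic method of Bentley and Saxe (1980).

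## 2 Preliminaries

**Notation.** We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$, and $t_+=\max\{t,0\}$. Throughout, $n\ge2$, $\delta\le 1/e$ and $L=\lceil\log_2n\rceil+1$.

The MDP has horizon $H$, a countable state space, a finite action space and initial distribution $\rho$. We write $z=(x,a)$ for a state-action pair. Rewards lie in $[0,1]$ and have mean $r(z)$. A policy $\pi$ has value $v(\pi)$ and state-action distribution $P_h^\pi$ at step $h$. Fix an optimal policy $\pi^*$, and let $v^*=v(\pi^*)$ and $\mathrm{Reg}(\pi)=v^*-v(\pi)$. For a function $g$ of $z$, let $g(x)=\max_ag(x,a)$ and $T^*g(z)=r(z)+\mathbb E[g(x')\mid z]$.

The learner receives a finite or infinite sequence of finite classes $\mathcal F_1\subseteq\mathcal F_2\subseteq\cdots$ of functions with values in $[0,H]$, where $0\in\mathcal F_1$. A *candidate* is a sequence $f=(f_1,\dots,f_H)$ of such functions, with $f_{H+1}=0$. Its *rank* is the least $k$ with $f\in\mathcal F_k^H$. Its *promise* is $w(f)=\mathbb E_{x\sim\rho}f_1(x)$. Its greedy policy $\pi_f$ breaks ties toward the lowest action.

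The following lemma is standard (Jiang et al., 2017; Xie and Jiang, 2020).

**Lemma 1.** *For any candidate $f$ and policy $\pi$,*
$$v(\pi)-w(f)\le\sum_h\mathbb E_{P_h^\pi}[T^*f_{h+1}-f_h],$$
*with equality when $\pi=\pi_f$.*

*Proof.* The right side is $\mathbb E_\pi\sum_h[r_h+f_{h+1}(x_{h+1})-f_h(x_h,a_h)]$. Use $f_h(x_h,a_h)\le f_h(x_h)$, which is an equality under $\pi_f$, and telescope. ∎

### 2.1 The Offline Benchmark

For a data distribution $\mu=(\mu_h)$, define
$$\mathcal C(\mu)=\sup_{h,z,\pi}\frac{P_h^\pi(z)}{\mu_h(z)},\qquad \mathrm{Approx}_\mu(\mathcal F)=\max_{h,\,f'\in\mathcal F}\ \min_{g\in\mathcal F}\|g-T^*f'\|_{\mu_h}^2 .$$
Suppose fitted Q-iteration (FQI) receives $n$ samples from each $\mu_h$. With probability $1-\delta$, its squared Bellman error at every step is $\lesssim\mathrm{Approx}_\mu(\mathcal F)+H^2\log(H|\mathcal F|/\delta)/n$ (Lee et al., 2022, Lemma 2). Lemma 1 and the Cauchy–Schwarz inequality then give
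$$\mathrm{Reg}(\hat\pi)\lesssim H\sqrt{\mathcal C(\mu)\,\mathrm{Approx}_\mu(\mathcal F)}+H^2\sqrt{\frac{\mathcal C(\mu)\log(H|\mathcal F|/\delta)}{n}}.\tag{1}$$
Lee et al. display bounds that are smaller by a factor of $\sqrt H$. Proposition 2 shows that the first term needs the full factor $H$.

## 3 Model Selection Objectives

### 3.1 The Model Selection Problem

Our learner has no dataset. It runs $n$ episodes from $\rho$, using policies $\pi^{(1)},\dots,\pi^{(n)}$ of its choice.

**Problem 1.** *Output $\hat\pi$ whose regret is, up to factors of $\log n$, at most the infimum of (1) over all pairs $(\mathcal F_k,\mu)$.*

We prove a sharper bound that does not mention $\mu$. Let $\Pi_k$ consist of $\pi^*$ and the greedy policies of all candidates of rank at most $k$. Define the *envelope* of class $k$ and its mass by
$$\nu_h^k(z)=\max_{\pi\in\Pi_k}P_h^\pi(z),\qquad C_k=\max_h\sum_z\nu_h^k(z).$$
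Thus $C_k\ge1$ is the coverability of $\Pi_k$ in the sense of Xie et al. (2023). For $u\ge0$, define the completeness error above level $u$ by
$$\eta_k(u)=\max_{h,\,f'\in\mathcal F_k}\ \min_{g\in\mathcal F_k}\ \sum_z\nu_h^k(z)\big(|g(z)-T^*f'(z)|-u\big)_+ .$$
Since $\nu_h^k\le\mathcal C(\mu)\mu_h$ and $(t-u)_+\le t^2/(4u)$, every $\mu$ with $\mathcal C(\mu)<\infty$ satisfies
$$C_k\le\mathcal C(\mu),\qquad \eta_k(u)\le\frac{\mathcal C(\mu)\,\mathrm{Approx}_\mu(\mathcal F_k)}{4u}\quad(u>0).\tag{2}$$
Also, $\eta_k(u)=0$ when $u$ is the uniform error $\varepsilon_\infty(\mathcal F_k)=\max_{f'\in\mathcal F_k}\min_{g\in\mathcal F_k}\|g-T^*f'\|_\infty$.

### 3.2 Limitations of Prior Approaches

**One base learner per class.** If each class adds one function, the index of a class equals its cardinality. A cost polynomial in the index is then exponential in $\log|\mathcal F_k|$. In supervised learning and contextual bandits, one avoids this by keeping only a subsequence along which $\log|\mathcal F_k|$ doubles. Here that may discard the only complete class.

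**Pooling the data.** Exploration may need about $\mathcal C(\mu)$ different policies. If all of them pass through one rare state where the class fits badly, the pooled data count that state $\mathcal C(\mu)$ times over. The best function can then look worse than functions that are badly wrong on their own policies. Proposition 1 shows that this defeats GOLF and its disagreement-based variant for every choice of confidence radius.

**Importance weighting.** Density ratios could correct the overcounting. They are unknown, however, and the value classes need not represent them.

## 4 Quilt Algorithm

Suppose for intuition that $v^*$ is known and that $\mathcal F_k$ is nearly complete. Some candidate of rank at most $k$ then promises about $v^*$ and is consistent with the data. If we always choose the consistent candidate *of least rank* that makes this promise, our choice $f$ has rank at most $k$. Its backup $T^*f_{h+1}$ is therefore close to some $g\in\mathcal F_k$.

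If $\pi_f$ falls short of its promise, then at some step $h$ it often visits the set $S$ on which $f_h$ and $g$ disagree. The current data have little mass on $S$, since otherwise $f$ would have been refuted. We replace the current data measure $q$ by
$$q\,\mathbf 1_{S^c}+P_h^{\pi_f}\mathbf 1_S .$$
At each $z$, the data now come from at most one policy, so $q\le\nu_h^k$. This inequality prevents the approximation error from being magnified. It also limits the number of replacements, because each one increases the mass of $q$, which cannot exceed $C_k$.

### 4.1 Full Algorithm

The subroutine Patch receives one of the classes, denoted $\mathcal G$, an accuracy $\gamma=H2^{-i}$ with $1\le i\le L$, and a target $\theta$. It works at the *scales* $\tau\in\{\gamma,2\gamma,4\gamma,\dots,H/2\}$, of which there are at most $L$. Set
$$\epsilon=\frac{\gamma}{L^2},\qquad\lambda=\log\frac{4HLn|\mathcal G|^3}{\delta},$$
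$$m_\tau=\Big\lceil\frac{40H^2\lambda}{\tau\epsilon}\Big\rceil,\qquad m_{\rm p}=\Big\lceil\frac{3H\lambda}{\epsilon}\Big\rceil,\qquad m_{\rm e}=\Big\lceil\frac{H^2\lambda}{\gamma^2}\Big\rceil .$$

**Patches.** Each scale has a list, initially empty, of *patches* $(\pi^s,S^s_1,\dots,S^s_H)$. A patch consists of a policy and $H$ sets of state-action pairs. For an interval $I$ of positions in the list and $s\in I$, let
$$U_h^{I,s}=S_h^s\setminus\bigcup_{t\in I,\ t>s}S_h^t,\qquad q_h^I=\sum_{s\in I}P_h^{\pi^s}\mathbf 1_{U_h^{I,s}} .$$
For a function $\varphi$ of a transition $(z,r,x')$, write $q(\varphi)=\sum_zq(z)\mathbb E[\varphi\mid z]$, and write $q(S)$ when $\varphi=\mathbf 1_S$.

**Blocks.** A list of length $2^{j_1}+\dots+2^{j_p}$, with $j_1>\dots>j_p$, is divided from left to right into *blocks* of these lengths. Appending a patch creates exactly one new block $I$, which may absorb older blocks. We then run $m_\tau$ fresh episodes of $\pi^s$ for every $s\in I$ and set
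$$\hat q_h^I(\varphi)=\frac1{m_\tau}\sum_{s\in I}\ \sum_{\text{episodes for }s}\mathbf 1\{z_h\in U_h^{I,s}\}\,\varphi(z_h,r_h,x_{h+1}).$$
The data of absorbed blocks are discarded. Every patch costs at least one episode, so lists have length at most $n$. Hence a list has at most $L$ blocks at any time, and a patch belongs to at most $L$ blocks over its lifetime.

**The test.** For $f,f',g\in\mathcal G$, let $S_\tau(f,g)=\{z:|f(z)-g(z)|>\tau\}$ and
$$\psi_\tau[f,f',g](z,r,x')=\mathbf 1_{S_\tau(f,g)}(z)\Big(\operatorname{sgn}\big(f(z)-g(z)\big)\big(f(z)-r-f'(x')\big)-\frac\tau2\Big).$$
A candidate *passes* if $\hat q_h^I(\psi_\tau[f_h,f_{h+1},g])\le2\epsilon$ for every scale $\tau$, current block $I$ at that scale, step $h$ and $g\in\mathcal G$.

> **Algorithm 1: Patch$(\mathcal G,\gamma,\theta)$**
>
> 1. Run the incumbent policy $\hat\pi$ of Algorithm 2 for $m_{\rm e}$ episodes. Let $\hat w(f)$ be the average of $f_1(x_1)$.
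> 2. Among passing candidates $f\in\mathcal G^H$ with $\hat w(f)\ge\theta$, select one of least rank. If there is none, fail.
> 3. *Probe:* run $\pi_f$ for $m_{\rm p}$ episodes, and let $\hat p_h$ be the empirical distribution of $z_h$. For each scale, compute
> $$\Gamma_\tau=\tau\sum_h\max_{g\in\mathcal G}\Big[\hat p_h\big(S_\tau(f_h,g)\big)-2\sum_I\hat q_h^I\big(S_\tau(f_h,g)\big)\Big],$$
> where $I$ ranges over the current blocks at scale $\tau$. Let $\Gamma=\max_\tau\Gamma_\tau$.
> 4. If $\Gamma>5HL\epsilon$, append $\pi_f$ and the maximizing sets to the list of the maximizing scale. Draw the data of the new block and go to Step 2.
> 5. Run $\pi_f$ for $m_{\rm e}$ episodes. Return $\pi_f$ if its average return is at least $\theta-96H\gamma$. Otherwise fail.

Let $\mathcal G_j$ be the largest class with $\log|\mathcal G_j|\le2^j$, if there is one. These classes need not be even approximately complete.

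> **Algorithm 2: Quilt**
>
> Start with any policy $\hat\pi$ and $\ell=0$. For each stage $i=1,\dots,L$, set $\gamma=\gamma_i=H2^{-i}$ and $\ell_i=\ell$. Within the stage, do the following for each $j=0,\dots,L-1$ such that $\mathcal G_j$ exists.
>
> 1. Set $\theta_-=\ell_i$ and $\theta_+=H$. Repeat Steps 2 and 3 a total of $L$ times.
> 2. Call Patch$(\mathcal G_j,\gamma,\theta)$ with $\theta=(\theta_-+\theta_+)/2$. If it tries to exceed $n/L^3$ episodes, cut it off and count it as failed.
> 3. If it fails, set $\theta_+=\theta$. If it returns $\pi$, set $\theta_-=\theta$, and if also $\theta-97H\gamma>\ell$, set $(\hat\pi,\ell)=(\pi,\theta-97H\gamma)$.
>
> Spend any remaining episodes on $\hat\pi$, and output $\hat\pi$.

### 4.2 Rate-Optimal Oracle Inequalities

Let $d_k=\log(nH|\mathcal F_k|/\delta)$.

**Theorem 2.** *With probability at least $1-\delta$, Quilt outputs $\hat\pi$ satisfying*
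$$\mathrm{Reg}(\hat\pi)\lesssim\inf_{k,\ u\ge0}\Big\{H\big(u+L^2\eta_k(u)\big)+L^4H^2\sqrt{\frac{C_kd_k}{n}}\Big\}.$$

Substituting (2) and optimizing $u$ solves Problem 1. Taking $u=\varepsilon_\infty(\mathcal F_k)$ gives a second bound.

**Corollary 1.** *With probability at least $1-\delta$, simultaneously for all $k$ and all $\mu$ with $\mathcal C(\mu)<\infty$,*
$$\mathrm{Reg}(\hat\pi)\lesssim LH\sqrt{\mathcal C(\mu)\,\mathrm{Approx}_\mu(\mathcal F_k)}+L^4H^2\sqrt{\frac{\mathcal C(\mu)d_k}{n}},$$
$$\mathrm{Reg}(\hat\pi)\lesssim H\varepsilon_\infty(\mathcal F_k)+L^4H^2\sqrt{\frac{C_kd_k}{n}}.$$

Nothing in the bound for class $k$ depends on the larger classes. In particular, it uses the completeness error of $\mathcal F_k$ itself, whereas the robust bound for ModBE uses an error that ranges over backups of the largest class. Lee et al. (2022) ask whether this improvement is possible from a fixed dataset. Corollary 1 obtains it with interaction and makes no claim about fixed datasets.

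#### 4.2.1 Cumulative Regret

To control the cost of exploration, fix $B>0$ and add two cut-off rules. A call in stage $i$ also fails if it tries to exceed $B/(H\gamma_i)$ episodes, or as soon as its observed returns $R_t$ satisfy $\sum_t(\ell_i-R_t)>B$.

**Theorem 3.** *With these rules, with probability at least $1-2\delta$,*
$$\sum_{t=1}^n\mathrm{Reg}(\pi^{(t)})\lesssim L^3B+\inf_{k,\ u\ge0}\Big\{nH\big(u+L^2\eta_k(u)\big)+\frac{L^5nH^4C_kd_k}{B}\Big\}.$$

Taking $B=H^2\sqrt n$ gives $\tilde O(H^2C_kd_k\sqrt n)$ for every complete class. Proposition 3 shows that the trade-off between $B$ and $nC_kd_k/B$ is unavoidable.

## 5 Discussion

For the quality of the final policy, knowing the best class and the best data distribution improves the FQI guarantee by at most logarithmic factors. Three questions remain.

1. Quilt searches exhaustively, while ModBE needs only regression. Under what additional structure can overwriting be implemented efficiently?
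2. Is the factor $L$ on the average-case approximation error necessary?
3. What is the optimal horizon dependence of the estimation term? Our lower bound for that term has $H=1$.

## A Lower Bounds

In the examples with $H=1$, every transition leads to a terminal state where all functions vanish, so $T^*f'=r$.

### A.1 On Pooling the Data

Consider learners of the following form. Fix a loss $\phi\ge0$ with $\phi(0)=0$. In each episode, retain the functions whose total loss $\sum_t\phi(f(z_t)-r_t)$ is at most some threshold, and play greedily for the retained function with the largest promise. The threshold may depend arbitrarily on the history, provided that some function is retained.

**Proposition 1.** *For each $A\ge32$ there is a problem with $H=1$, a class of size $A+2$ and a distribution $\mu$ with $\mathcal C(\mu)=A+1$ and $\mathcal C(\mu)\mathrm{Approx}_\mu(\mathcal F)\le8/A$, for which the following holds. For any such learner, with probability at least $0.9$, every policy it ever plays has regret at least $3/8$.*

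*Proof.* There are two initial states $x,y$, with $\rho(y)=8/A$, and actions $1,\dots,A+1$. The reward is $1/2$ at $(x,A+1)$ and zero elsewhere. The class consists of $0$, the functions $f^j=\mathbf 1_{(x,j)}$ for $j\le A$, and $f^\circ=r+\mathbf 1_{(y,1)}$. The distribution $\mu=\rho\times\text{uniform}$ has the stated properties.

We have $v^*\ge3/8$, and only the greedy policy of $f^\circ$ has positive value. Since $w(f^j)\ge3/4>w(f^\circ)$, the learner selects $f^\circ$ only when its loss is strictly below that of every $f^j$.

Every greedy policy takes action 1 at $y$. Until $f^\circ$ is selected, its loss is therefore $\phi(1)$ times the number of visits to $y$, while the loss of $f^j$ is $\phi(1)$ times the number of visits to $(x,j)$. Suppose $f^\circ$ is first selected after $i-1$ visits to $y$. Then at least $iA$ episodes have elapsed, so fewer than $i$ of the first $iA$ episodes started at $y$. The expected number is $8i$, so Chernoff's bound gives probability at most $e^{-3i}$. Finally, $\sum_{i\ge1}e^{-3i}<0.1$. ∎

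Until $f^\circ$ is selected, all observed rewards are zero. The score of Amortila et al. (2024a) then equals the total loss with $\phi(t)=t^2\mathbf 1\{|t|\ge\tau\}$, so the proposition covers their rule too.

### A.2 On the Rates

**Proposition 2.** *For any $A\ge2$, $\Delta\in(0,1]$, $H$, $n$ and learner, there are an MDP and a distribution $\mu$ with $\mathcal C(\mu)=A$ and $\mathrm{Approx}_\mu(\{0\})=\Delta^2/A$ such that $\mathbb E\,\mathrm{Reg}(\hat\pi)\ge H\Delta/4$.*

*Proof.* Take $2nH$ states and $A$ actions. Let $\rho$, all transitions and $\mu$ be uniform. At each state, one independently and uniformly chosen action pays $\Delta$, and the others pay zero. The learner acts in at most half of the states. At each remaining state, $\hat\pi$ misses the paying action with probability $1-1/A\ge1/2$. ∎

The next construction adapts that of Marinov and Zimmert (2021). In stochastic environments, they prove the full trade-off for proper learners and three actions. The version below covers all learners and includes the coverage factor.

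**Proposition 3.** *Let $A\ge128$, $N\ge256n^2$ and $A\log N\le n$. There are classes $\mathcal F_1\subseteq\mathcal F_2$ of sizes $2$ and $AN+2$, and a family of problems with $H=1$ and $\mathcal C(\mu)=A+1$ for uniform $\mu$, with the following properties. The class $\mathcal F_2$ is complete for every problem, and $\mathcal F_1$ is complete for one problem $r_0$.*

*(a) Every learner has $\mathbb E\,\mathrm{Reg}(\hat\pi)\gtrsim\sqrt{A\log N/n}$ on some problem.*

*(b) Let $A\log N\le B\le\sqrt{nA\log N}/16$. A learner with expected cumulative regret at most $B$ on $r_0$ has expected cumulative regret $\gtrsim nA\log N/B$ on some problem.*

*Proof.* States are uniform on $\{\pm1\}^N$, actions are $0,\dots,A$, and rewards are Bernoulli. For $\Delta\le1/4$, let $r_0(x,0)=\frac12+\Delta$ and $r_0(x,a)=\frac12$ for $a\ge1$. For $a\ge1$ and $j\le N$, let $r_{a,j}$ agree with $r_0$ except that $r_{a,j}(x,a)=\frac12+2\Delta x_j$. Set $\mathcal F_1=\{0,r_0\}$ and $\mathcal F_2=\mathcal F_1\cup\{r_{a,j}\}$. Under $r_{a,j}$, a policy that takes action $a$ with probability $p$ has regret at least $\Delta(\frac12-p)$.

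Fix $a$ and an integer $m$ with $16\Delta^2m\le\frac12\log N$. Stop the interaction just after the $m$th use of $a$, if that occurs. Let $Z_{j,t}$ be the likelihood ratio of $r_{a,j}$ to $r_0$ after $t$ episodes of the stopped interaction. Each use of $a$ multiplies it by $1+4\Delta x_j(2R-1)$, where $R$ is the reward. Hence $\mathbb E_0Z_{j,t}^2\le(1+16\Delta^2)^m\le\sqrt N$.

The average $\bar Z_t=N^{-1}\sum_jZ_{j,t}$ is a martingale under $r_0$. Each state is independent of the past, so
$$\mathbb E_0(\bar Z_t-\bar Z_{t-1})^2\le16\Delta^2\,\mathbb E_0\Big(\frac1N\sum_jZ_{j,t-1}x_{t,j}\Big)^2\le N^{-1/2}.$$
Thus $\mathbb E_0(\bar Z_n-1)^2\le1/16$. The stopped interactions under $r_0$ and under the uniform mixture over $j$ are therefore within total variation $1/8$. Let $N_a$ count the uses of $a$. Both choices of $m$ below satisfy $16\Delta^2m\le\frac14\log N+1\le\frac12\log N$.

(a) Take $\Delta^2=A\log N/(2048n)$ and $m=\lceil32n/A\rceil$. Let $p_a$ be the probability that $\hat\pi$ takes $a$. Some $a\ge1$ has $\mathbb E_0[N_a/n+p_a]\le2/A$. By Markov's inequality, the event $\{N_a<m,\ p_a\le1/4\}$ has probability at least $7/8$ under $r_0$, and hence at least $3/4$ under the mixture. On this event the regret is at least $\Delta/4$.

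(b) Take $\Delta=A\log N/(512B)$ and $m=\lceil8B/(A\Delta)\rceil$, so that $m-1\le n/8$. Some $a\ge1$ has $\mathbb E_0N_a\le B/(A\Delta)$. The event $\{N_a\ge m\}$ has probability at most $1/8$ under $r_0$, and at most $1/4$ under the mixture. Under the mixture, $\mathbb EN_a\le3n/8$, so the expected cumulative regret is at least $n\Delta/8$. ∎

The value of $\Delta$, and hence the family, is chosen separately for (a) and for each $B$ in (b).

## B Proofs of Theorems 2 and 3

### B.1 Concentration Inequalities

Let $\mathcal E$ be the event that the following hold in every call to Patch, for all $h$, all $f,f',g\in\mathcal G$ and all scales $\tau$, with $S=S_\tau(f,g)$.

- Every block $I$ drawn at scale $\tau$ satisfies
$$|\hat q_h^I(\varphi)-q_h^I(\varphi)|\le\tfrac\tau8\,q_h^I(S)+\epsilon\qquad\text{for }\varphi\in\{\psi_\tau[f,f',g],\ \tau\mathbf 1_S\}.\tag{3}$$
- Every probe of a policy $\pi$ satisfies
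$$\tau|\hat p_h(S)-P_h^\pi(S)|\le\tfrac\tau8\,P_h^\pi(S)+\epsilon.\tag{4}$$
- The averages in Steps 1 and 5 are within $\gamma$ of their expectations.

**Lemma 2.** $\Pr(\mathcal E)\ge1-\delta$.

*Proof.* Call the episodes of one block, one probe, or one execution of Step 1 or 5 a *batch*. The policies and sets of a batch are fixed before it is drawn. Conditionally on the past, its episodes are therefore independent. A batch that is cut off is never used, so we may imagine it drawn in full.

For independent $Y_i$ with $|Y_i|\le b$, Bernstein's inequality gives, with probability at least $1-2e^{-\lambda}$,
$$\Big|\sum_i(Y_i-\mathbb EY_i)\Big|\le\sqrt{2\lambda\textstyle\sum_i\mathbb EY_i^2}+2b\lambda .$$
If $|\varphi|\le b\mathbf 1_S$, the second moments of the terms of $m_\tau\hat q_h^I(\varphi)$ sum to at most $b^2m_\tau q_h^I(S)$. The AM–GM inequality then gives
$$|\hat q_h^I(\varphi)-q_h^I(\varphi)|\le\frac\tau8q_h^I(S)+\Big(\frac{4b^2}{\tau}+2b\Big)\frac{\lambda}{m_\tau}.$$
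Taking $b=3H$ proves (3). The same calculation with $b=\tau$ and $m_{\rm p}$ episodes proves (4). Hoeffding's inequality bounds the failure probability of each average in Steps 1 and 5 by $2e^{-\lambda}$.

At most $n$ batches are started, and each involves at most $2HL|\mathcal G|^3$ inequalities. Each batch thus fails with conditional probability at most $\delta/n$. ∎

### B.2 Analysis of One Call

**Lemma 3.** *Assume $\mathcal E$. Consider a call to Patch$(\mathcal G,\gamma,\theta)$ and an index $k$ such that*
$$\mathcal F_k\subseteq\mathcal G,\qquad\eta_k(\gamma/4)\le\epsilon,\qquad\theta\le v^*-2H\gamma .$$
*Let $W=L^5H^2C_k\lambda/\gamma^2$. Then:*

*(a) The call requests at most $51W$ episodes.*

*(b) It returns a policy unless it is cut off.*

*(c) Its episodes after Step 1 satisfy $\sum_t(\theta-v(\pi^{(t)}))_+\le4800H\gamma W$.*

*Proof.* For $f'\in\mathcal F_k$, let $g_h[f']\in\mathcal F_k$ attain the minimum in the definition of $\eta_k(\gamma/4)$. Its error $e=g_h[f']-T^*f'$ satisfies
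$$\sum_z\nu_h^k(z)\big(|e(z)|-\tau/4\big)_+\le\epsilon\quad\text{for every scale }\tau.\tag{5}$$
Consequently,
$$\mathbb E_{P_h^\pi}|e|\le\gamma/4+\epsilon\le\gamma/2\quad\text{for every }\pi\in\Pi_k.\tag{6}$$

**1. Every selected candidate has rank at most $k$.** We argue by induction, assuming this for all earlier selections. For any interval $I$, the sets $U_h^{I,s}$ with $s\in I$ are disjoint, so
$$q_h^I\le\nu_h^k.\tag{7}$$
Define $f^\circ\in\mathcal F_k^H$ backward by $f_h^\circ=g_h[f_{h+1}^\circ]$. Lemma 1 and (6), applied with $\pi=\pi^*$, give $w(f^\circ)\ge v^*-H\gamma/2$. Hence $\hat w(f^\circ)\ge\theta$.

Now take any $g\in\mathcal G$ and any block $I$ at scale $\tau$. Write $q=q_h^I$, $S=S_\tau(f^\circ_h,g)$, $\psi=\psi_\tau[f_h^\circ,f_{h+1}^\circ,g]$ and $e=f_h^\circ-T^*f_{h+1}^\circ$. By (5) and (7),
$$q(\psi)\le\sum_{z\in S}q(z)\big(|e(z)|-\tau/2\big)\le\epsilon-\tfrac\tau4q(S).$$
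By (3), $\hat q_h^I(\psi)\le2\epsilon$, so $f^\circ$ passes. Step 2 of the algorithm therefore selects a candidate, and its rank is at most $k$.

**2. The data have little mass where the selected candidate is wrong.** Let $f$ be the selected candidate. Since $f_{h+1}\in\mathcal F_k$, we may set $g_h=g_h[f_{h+1}]$ and $e=g_h-T^*f_{h+1}$. On $S=S_\tau(f_h,g_h)$,
$$\operatorname{sgn}(f_h-g_h)(f_h-T^*f_{h+1})-\tfrac\tau2\ \ge\ \tfrac\tau2-|e|\ \ge\ \tfrac\tau4-\big(|e|-\tfrac\tau4\big)_+ .$$
For $\psi=\psi_\tau[f_h,f_{h+1},g_h]$, (5) and (7) give $q_h^I(\psi)\ge\frac\tau4q_h^I(S)-\epsilon$. Since $f$ passes, (3) yields $2\epsilon\ge\frac\tau8q_h^I(S)-2\epsilon$.

Let $\bar q_h^\tau=\sum_Iq_h^I$, summed over the at most $L$ current blocks at scale $\tau$. We have shown that
$$\tau\,\bar q_h^\tau\big(S_\tau(f_h,g_h)\big)\le32L\epsilon.\tag{8}$$

**3. The statistic $\Gamma$ bounds the shortfall.** Write $P_h=P_h^{\pi_f}$. By (3) and (4), every set $S=S_\tau(f_h,g)$ satisfies
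$$\tfrac78P_h(S)-\tfrac94\bar q_h^\tau(S)-\tfrac{3L\epsilon}{\tau}\ \le\ \hat p_h(S)-2\sum_I\hat q_h^I(S)\ \le\ \tfrac98\big(P_h(S)-\bar q_h^\tau(S)\big)+\tfrac{3L\epsilon}{\tau}.\tag{9}$$
The left inequality and (8) give, at every scale,
$$\tau\sum_hP_h\big(S_\tau(f_h,g_h)\big)\le\tfrac87(\Gamma+75HL\epsilon).$$
Every $b\in[0,H]$ satisfies $b\le\gamma+\sum_\tau\tau\mathbf 1\{b>\tau\}$. Apply this to $b=|f_h-g_h|$. Using $\theta\le w(f)+\gamma$, Lemma 1 and (6), we obtain
$$\theta-v(\pi_f)\le\gamma+\frac{H\gamma}2+\sum_h\mathbb E_{P_h}|f_h-g_h|\le89H\gamma+\tfrac87L\Gamma .$$
Since $L^2\epsilon=\gamma$, it follows that
$$\theta-v(\pi_f)\le\begin{cases}95H\gamma&\text{if }\Gamma\le5HL\epsilon,\\ 19L\Gamma&\text{otherwise.}\end{cases}\tag{10}$$
In the first case, Step 5 returns $\pi_f$. Thus the call fails in neither Step 2 nor Step 5. Part (b) will follow from (a), which shows that it terminates.

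**4. Every patch adds mass.** Fix a scale whose list has length $J$, and let
$$\Phi=\sum_h\sum_zq_h^{[1,J]}(z).$$
Initially $\Phi=0$, and (7) gives $\Phi\le HC_k$ at all times. Also $q_h^{[1,J]}\le\bar q_h^\tau$, because $U_h^{[1,J],s}\subseteq U_h^{I,s}$ for the block $I$ containing $s$.

Appending $(\pi_f,S_1,\dots,S_H)$ replaces $q_h^{[1,J]}$ by $P_h$ on $S_h$ and leaves it unchanged elsewhere. By the right inequality of (9) and $\Gamma>5HL\epsilon$, this increases $\Phi$ by at least
$$\sum_h\big(P_h(S_h)-\bar q_h^\tau(S_h)\big)\ge\frac{8}{9\tau}(\Gamma-3HL\epsilon)\ge\frac{\Gamma}{3\tau}.$$
Therefore
$$\sum_{\text{patches at scale }\tau}\Gamma\le3\tau HC_k.\tag{11}$$

**5. Counting episodes.** A patch at scale $\tau$ accounts for one probe and belongs to at most $L$ blocks. Its policy is thus run for at most
$$m_{\rm p}+Lm_\tau\le\frac{82LH^2\lambda}{\tau\epsilon}$$
episodes. By (11), there are at most $3\tau C_k/(5L\epsilon)$ patches at this scale. Summing over scales gives at most $50W$ episodes. Step 1, the last probe and Step 5 use $m_{\rm p}+2m_{\rm e}\le W$ more. This proves (a), and hence (b).

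By (10) and (11), the episodes that belong to patches contribute to the sum in (c) at most
$$\sum_\tau\frac{82LH^2\lambda}{\tau\epsilon}\cdot19L\cdot3\tau HC_k\le4674H\gamma W .$$
The last probe and Step 5 contribute at most $95H\gamma W$. This proves (c). ∎

### B.3 Proof of Theorem 2

Assume $\mathcal E$. In any call, a returned policy has value at least $\theta-97H\gamma$, by Step 5. Hence $v(\hat\pi)\ge\ell$ at all times, and $\ell$ never decreases.

Fix $k$ and $u$. If $\log|\mathcal F_k|>n$, the bound exceeds $H$ and there is nothing to prove. Otherwise, let $j\ge0$ be least with $2^j\ge\log|\mathcal F_k|$. Then $j\le L-1$, the class $\mathcal G=\mathcal G_j$ contains $\mathcal F_k$, and its parameter satisfies $\lambda\lesssim d_k$. Set
$$\gamma_0=4u+L^2\eta_k(u)+8L^4H\sqrt{C_k\lambda/n}.$$

Consider a stage with $\gamma\ge\gamma_0$. Then $\eta_k(\gamma/4)\le\eta_k(u)\le\epsilon$ and $51W\le n/L^3$. By Lemma 3, every call with this $\mathcal G$ and with $\theta\le v^*-2H\gamma$ returns a policy. The binary search for $\mathcal G$ therefore ends with
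$$\theta_-\ge\theta_+-H2^{-L}\ge v^*-3H\gamma .$$
Either $\theta_-=\ell_i$, or $\theta_-$ was the target of a successful call. In both cases,
$$\ell\ge v^*-100H\gamma\quad\text{after any stage with }\gamma\ge\gamma_0.\tag{12}$$

We have $\gamma_0\ge H2^{-L}$. So if $\gamma_0\le H/2$, some stage has $\gamma\in[\gamma_0,2\gamma_0]$, and $\mathrm{Reg}(\hat\pi)\le200H\gamma_0$. If $\gamma_0>H/2$, the same bound is trivial. The event $\mathcal E$ does not depend on $k$ or $u$, so we may take the infimum. ∎

### B.4 Proof of Theorem 3

Let $\lambda_0=\log(2n/\delta)$. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-\delta$, every interval of episodes satisfies
$$\Big|\sum_t\big(R_t-v(\pi^{(t)})\big)\Big|\le H\sqrt{N\lambda_0},\tag{13}$$
where $N$ is its length. Assume (13) and $\mathcal E$.

Fix $k$ and $u$. If $\log|\mathcal F_k|>n$, the claimed bound exceeds $nH$ by the AM–GM inequality. Otherwise, choose $\mathcal G$ and $\gamma_0$ as in Section B.3, and add $5000L^5H^3C_k\lambda/B$ to $\gamma_0$. Every stage with $\gamma\ge\gamma_0$ now has $5000H\gamma W\le B$.

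**The new rules preserve (12).** Consider a call in such a stage, with this $\mathcal G$ and with $\theta\le v^*-2H\gamma$. It requests at most $51W\le B/(H\gamma)$ episodes. In Step 1 it runs a policy of value at least $\ell_i$, and we have $\ell_i\le\theta$. Moreover, $\lambda_0\le\lambda\le W\gamma^2/H^2$. By Lemma 3(c) and (13), at all times during the call,
$$\sum_t(\ell_i-R_t)\le4800H\gamma W+H\sqrt{51W\lambda_0}\le4808H\gamma W\le B .$$
The call is therefore not cut off, and (12) still holds.

**Summing over calls.** Apply (12) to the last stage before stage $i$ with $\gamma\ge\gamma_0$, or use $v^*\le H$ if there is no such stage. This gives
$$v^*-\ell_i\le200H\max\{\gamma_i,\gamma_0\}.$$
By the cut-off rules, any call in stage $i$ uses $N\le B/(H\gamma_i)$ episodes and satisfies
$$\sum_t(v^*-R_t)\le N(v^*-\ell_i)+B+H\le201B+H+200NH\gamma_0 .$$
There are at most $L^3$ calls, and each episode after the last call has regret at most $200H\gamma_0$. Applying (13) to the episodes of all calls together,
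$$\sum_{t=1}^n\mathrm{Reg}(\pi^{(t)})\le L^3(201B+H)+200nH\gamma_0+H\sqrt{n\lambda_0}.$$
Both $L^3H$ and $H\sqrt{n\lambda_0}$ are at most $L^4H^2\sqrt{nC_k\lambda}$. By the AM–GM inequality, this last quantity is at most $L^3B+L^5nH^4C_k\lambda/B$. Substituting $\gamma_0$ and using $\lambda\lesssim d_k$ completes the proof. ∎
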